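# Sard's Theorem for Concave Maxima, with Applications to Min Max Algorithms Using Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the stationary values of $\phi(x)=\max\{f(x,y)\mid y\in\Omega_y\}$ on $\Omega_x\subset\mathbb R^n$, where $\Omega_y\subset\mathbb R^m$ is convex, $f(x,\cdot)$ is concave, and standard constraint qualifications hold. By Morse's theorem these values form a null set when the data have $n+m$ continuous derivatives. We ask whether concavity makes the required number of derivatives independent of $m$.

For $n\le4$ it does: $\max(n,2)$ derivatives suffice. For $n\ge8$ it does not: for every finite $k$ there are an $m$ and a $C^k$ problem, strictly concave in $y$, with an interval of stationary values. The cases $n=5,6,7$ are left open.

It follows that, for such data with $n\le4$, the adaptive precision model of Klessig and Polak needs no sieve.

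## I. Introduction

A method for minimizing $\phi(x)=\max_y f(x,y)$ usually works with underestimates of $\phi$, obtained by stopping an inner maximization early. The true cost then need not decrease. For this reason Klessig and Polak [1] could guarantee only one stationary accumulation point for their adaptive precision model, and they added a sieve to extract a subsequence with only stationary accumulation points. As we shall see, the sieve is superfluous when the stationary values have empty interior. The concavity hypothesis of [1] thus suggests a question: *how smooth must the data be for this to hold, and must the smoothness grow with the dimension $m$ of the inner problem?*

Morse [2] proved that a $C^n$ function on $\mathbb R^n$ has a null set of critical values, and Whitney [3] showed that $C^{n-1}$ is not enough. Applied to a Lagrangian, Morse's theorem gives the bound $n+m$. Sard theorems for maxima of smooth families were obtained by Yomdin [5] and by Barbet, Dambrine, Daniilidis and Rifford [6]. They do not assume concavity, and the smoothness they require grows with $m$. The theorem of Azagra, Ferrera and Gómez-Gil on proximal critical points [7] gives a bound free of $m$ for $n\le2$. Strong concavity would allow us to eliminate $y$, but mere concavity does not. Indeed, Kiselman [8] showed that projections of $C^\infty$ convex bodies need not be $C^2$.

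We shall show that, under the assumptions (2.1) below, concavity removes the dependence on $m$ when $n\le4$ (Theorem 3.6) but not when $n\ge8$ (Theorem 5.7). The second theorem also shows that, for every $n\ge2$ and every finite $k$, the stationary values can have Hausdorff dimension arbitrarily close to $\min\{1,(n-1)/6\}$. We know of no earlier result of either kind.

Section II connects the question with algorithms, and Section III proves the positive result. Section IV constructs a convex perturbation which splits one critical point into many. Section V iterates it, in the self-similar manner of [3].

## II. A Model without a Sieve

Consider the problem $\min\{\phi(x)\mid x\in\Omega_x\}$, where $\phi(x)=\max\{f(x,y)\mid y\in\Omega_y\}$.

**2.1 Assumptions.**

(i) The sets $\Omega_x=\{x\in\mathbb R^n\mid g(x)\le0\}$ and $\Omega_y=\{y\in\mathbb R^m\mid\zeta(y)\le0\}$ are compact, and $f,g,\zeta$ are $C^k$.

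(ii) $f(x,\cdot)$ is concave for all $x$ in an open set containing $\Omega_x$, and each $\zeta^i$ is convex.

(iii) Some $y$ satisfies $\zeta(y)<0$. At each $x\in\Omega_x$, some $h$ satisfies $\langle\nabla g^q(x),h\rangle<0$ for all active $q$.

As in (5.5) of [1], a point $x\in\Omega_x$ is *stationary* if no $h$ satisfies both $\phi'(x,h)<0$ and $\langle\nabla g^q(x),h\rangle<0$ for all active $q$. Let $\Delta$ be the set of such points. Some condition like (iii) is needed, since a constraint $g^q\equiv0$ makes every point stationary.

The model (2.9) of [1] uses a compact set $T$, a continuous cost $c$, a set $\Delta\subset T$, search maps $A_j$ and approximate costs $C_j$. Both $A_j$ and $C_j$ are set valued. At $x_i$, with precision index $j$, the model tries a point of $A_j(x_i)$. It accepts the point if the approximate cost falls by at least $\alpha^j\varepsilon_0$, where $0<\alpha<1$. Otherwise it increases $j$ and evaluates the current point again.

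**2.2 Assumptions** (cf. (2.4) of [1]).

(i) $\rho_j=\sup\{|u-c(x)|: x\in T,\ u\in C_j(x)\}$ is finite and tends to $0$.

(ii) Each $x\notin\Delta$ has a neighborhood and a $\delta>0$ such that, for all large $j$, every trial step from that neighborhood lowers the approximate cost by at least $\delta$.

The next argument is a standard one, going back to Nurminskii [9]; see also Benaïm [10].

**2.3 Proposition.** *Suppose that (2.2) holds and that the model accepts $x_{i+1}$ at precision $j(i)\to\infty$ (cf. Lemma 2.19 of [1]). If $c(\Delta)$ has empty interior, then $c(x_i)$ converges and every accumulation point of $\{x_i\}$ lies in $\Delta$.*

*Proof.* We always have $c(x_{i+1})\le c(x_i)+2\rho_{j(i)}$. Along a subsequence converging to a point outside $\Delta$, we eventually have $c(x_{i+1})\le c(x_i)-\delta/2$.

Suppose that $\liminf c(x_i)<a<\limsup c(x_i)$. Then $c(x_i)\le a<c(x_{i+1})$ infinitely often. Along these indices $c(x_i)\to a$ and all accumulation points lie in $\Delta$, so $a\in c(\Delta)$. Thus $c(\Delta)$ contains an interval, a contradiction. Hence $c(x_i)$ converges, which excludes infinitely many decreases by $\delta/2$. ∎

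For the model as a whole, the hypothesis cannot be dropped.

**2.4 Proposition.** *Suppose that $\Delta$ is closed and contains the minimizers of $c$, that $c(\Delta)\supset[a_0,a_1]$, and that $a_0<c(x^*)<a_1$ for some $x^*\notin\Delta$. Then, for some $A_j,C_j$ satisfying (2.2), the model has a run which visits $x^*$ infinitely often.*

*Proof.* Let $C_j(x)=[c(x)-1/j,\,c(x)]$. Let $A_j(x)=T$ for $x\in\Delta$. For $x\notin\Delta$, let $A_j(x)$ consist of the points of cost at most $c(x)-\min\{c(x^*)-a_0,\ c(x)-\min c\}$. Then (2.2) holds.

Start with $j$ large, at a point of $\Delta$ of cost $a_0$. Evaluate the current point exactly, and underestimate all trial costs by $1/j$. A point of $\Delta$ whose cost is higher by $1/(2j)$ is then accepted. Trying the same point again causes a rejection, so $j$ increases.

Since $\sum1/(2j)=\infty$, repetition brings the cost above $c(x^*)$. Now step to $x^*$, step back to the starting point, force a rejection, and begin again. ∎

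## III. Problems with at Most Four Outer Variables

Let $A\subset\mathbb R^n\times\mathbb R^m$. Write $p=(x,y)$ and $p'=(x',y')$. A unit vector is a *direction* of $A$ at $p$ if it is a limit of $\pm(x'-x)/|x'-x|$ as $p'\to p$ in $A$.

**3.1 Lemma.** *Let $a\ge2$ be an integer. Let $v:A\to\mathbb R$ satisfy $v(p')-v(p)=O(|x'-x|^a)$ as $p'\to p$ in $A$, for each $p\in A$. Suppose that $n\le a$, or that $n=a+1$ and at each $p$ some unit vector is not a direction. Then $v(A)$ is null.*

*Proof.* In the second case the directions at $p$ form a closed set, so the excluded vector may be taken from a fixed countable dense set. If $\pi$ is the orthogonal projection along it, then $|x'-x|\le C|\pi(x'-x)|$ for $p'\in A$ near $p$.

In either case, $A$ is a countable union of bounded sets on each of which $|v(p')-v(p)|\le C|\pi(x'-x)|^a$, for some linear $\pi:\mathbb R^n\to\mathbb R^a$. On such a set $v$ is a function of $\pi x$. By Whitney's extension theorem, this function extends to a $C^{a-1,1}$ function on $\mathbb R^a$ whose gradient vanishes on the projected set [7, Corollary 2.1]. By Bates's theorem [4], a $C^{a-1,1}$ function on $\mathbb R^a$ has a null set of critical values. (The same argument is used in [7].) ∎

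Call $F(x,y)$ *admissible* if it is $C^k$ on an open set, $k\ge2$, and $F_{yy}\ge0$. Substituting $y+Bx$ for $y$, with $B$ a matrix, preserves admissibility.

**3.2 Lemma.** *Let $p$ be a critical point of an admissible $F$. If $F_{yy}(p)\ne0$, or if $F_{xx}(p)$ is negative definite on a subspace of dimension $l\ge1$, then the critical values of $F$ near $p$ are critical values of an admissible function with one $y$-variable fewer, or with $l$ fewer $x$-variables, respectively.*

*Proof.* On a small product of balls, minimize over a $y$-variable in which $F$ is strongly convex, or maximize over the $l$ $x$-variables in which it is strongly concave. Both operations preserve convexity in the remaining $y$-variables. The optimizer is $C^{k-1}$ by the implicit function theorem. The gradient of the reduced function is a partial gradient of $F$ evaluated at the optimizer, so the reduced function is $C^k$. Critical points correspond. ∎

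**3.3 Theorem.** *If $F$ is admissible, $n\le4$ and $k\ge\max(n,2)$, then the critical values of $F$ form a null set, whatever $m$ may be.*

*Proof.* We may work on a product of balls. For critical points $p,p'$ with values $v,v'$, put
$$h=x'-x,\qquad \delta=|h|,\qquad r=|p'-p|,$$
$$E_1=F(x',y)-v,\qquad E_2=F(x,y')-v',\qquad e=\max(|E_1|,|E_2|).$$
Since $y$ minimizes $F(x,\cdot)$ and $y'$ minimizes $F(x',\cdot)$,

**3.4** $\qquad -E_2\le v'-v\le E_1.$

As $e=O(\delta^2)$, Lemma 3.1 settles $n\le2$. For $n=3,4$ we use induction on $n+m$.

If $F_{yy}(p)\ne0$, Lemma 3.2 applies. If $F_{yy}(p)=0$ and $F_{xy}(p)\ne0$, it applies after the substitution with $B=-tF_{xy}(p)^T$ and $t$ large. It therefore remains to treat the critical points at which $F_{yy}=0$ and $F_{xy}=0$. Divide them according to the rank of $F_{xx}$, and let $p'\to p$ within one class. Put $H=F_{xx}(p)$ and $H'=F_{xx}(p')$.

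Let $D(w)=F(w,y')-F(w,y)$. Convexity gives

**3.5** $\qquad D(x+\xi)\ge F_y(x+\xi,y)\,(y'-y)\ge-Cr|\xi|^2.$

Also $D(x)\le2e$, $\nabla^2D=O(r)$, and $\nabla D(x)=-H'h+O(\delta^2)$. Hence
$$0\le2e+\langle\nabla D(x),\xi\rangle+Cr|\xi|^2$$
for small $\xi$. Taking $\xi=-\nabla D(x)/\sqrt r$, we get $|H'h|^2\le C(\sqrt r\,e+\delta^4)$. Exchanging $p$ and $p'$ gives the same bound for $|Hh|^2$.

Because the rank is constant, the nonzero eigenvalues of $H'$ stay away from zero. Taylor's formula therefore gives
$$e\le C(|Hh|^2+|H'h|^2+\delta^3)\le C(\sqrt r\,e+\delta^3).$$
Thus $e=O(\delta^3)$ and $Hh=o(\delta)$. By (3.4) and Lemma 3.1, this settles $n=3$. It also settles $n=4$ when $H\ne0$, since then all directions lie in $\ker H$.

Finally, let $n=4$ and $H=0$. Let $P$ be the cubic Taylor term of $F(\cdot,y)$ at $x$. On the set of points where $P\equiv0$ we have $e=O(\delta^4)$, and Lemma 3.1 applies. At the other points we shall exclude a direction.

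Suppose that $h/\delta\to\omega$ along a sequence. By (3.4), $v'-v=\delta^3P(\omega)+o(\delta^3)$. Put $Q(\omega)=\frac12F_{xxy}(p)[\omega,\omega]\in\mathbb R^m$. The semidefinite matrix $F_{yy}$ vanishes at $p$, so its first derivatives vanish there too. Hence, for every fixed $\eta\in\mathbb R^m$,
$$v'\le F(x',y+\delta\eta)=v+\delta^3\big(P(\omega)+\langle Q(\omega),\eta\rangle\big)+o(\delta^3).$$
It follows that $Q(\omega)=0$, which excludes a direction unless $Q\equiv0$.

If $Q\equiv0$, the first inequality in (3.5) gives $D(x+th)\ge-o(\delta^3)$ for fixed $t$. On the other hand,
$$D(x+th)=\delta^3P(\omega)\big(1+(t-1)^3-t^3\big)+o(\delta^3)=3t(1-t)\,\delta^3P(\omega)+o(\delta^3).$$
The choices $t=\frac12$ and $t=2$ yield $P(\omega)=0$. Again a direction is excluded, and Lemma 3.1 applies with $a=3$. ∎

**3.6 Theorem.** *Suppose that (2.1) holds with $n\le4$ and $k\ge\max(n,2)$. Then $\phi(\Delta)$ is null, for any $m$ and any number of constraints.*

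*Proof.* Let $x\in\Delta$, and let $Y$ be the compact convex set of maximizers of $f(x,\cdot)$ on $\Omega_y$. By Danskin's theorem [11], $\phi'(x,h)=\max_{y\in Y}\langle\nabla_xf(x,y),h\rangle$.

On $Y$, the function $\langle\nabla_xf(x,\cdot),h\rangle$ is the limit, as $t\downarrow0$, of the concave functions $(f(x+th,\cdot)-\phi(x))/t$. This is true for $h$ and for $-h$, so $\nabla_xf(x,\cdot)$ is affine on $Y$ and its image is convex.

Separation and (2.1)(iii) now give a $y\in Y$ such that $-\nabla_xf(x,y)$ is a nonnegative combination of active gradients $\nabla g^q(x)$. We may take these gradients to be independent. Thus $x$ is critical for $f(\cdot,y)$ on one of finitely many $C^k$ manifolds of dimension at most $n$. Passing to countably many charts, we may assume that $\nabla_xf(x,y)=0$.

By the Kuhn–Tucker and Carathéodory theorems, $\nabla_yf=\sum_{i\in I}\lambda_i\nabla\zeta^i$, with active constraints, independent gradients and all $\lambda_i>0$. Hence $(x,\lambda,y)$ is a critical point, with value $-\phi(x)$, of
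$$\sum_{i\in I}\lambda_i\zeta^i(y)-f(x,y).$$
This function is admissible for $\lambda>0$, if $\lambda$ is counted among the $x$-variables.

Let $J$ be the Jacobian of $(\zeta^i)_{i\in I}$ at the point, and substitute $y-tJ^T\lambda$ for $y$. The Hessian in $\lambda$ becomes $-2tJJ^T+O(t^2)$, which is negative definite for small $t>0$. Lemma 3.2 removes $\lambda$, and Theorem 3.3 applies near the point. Countably many such neighborhoods suffice. ∎

**3.7 Comment.** For $n=2,3,4$ the order $n$ cannot be lowered, as Whitney's examples show with $f$ independent of $y$. For arbitrary $n$, the last proof with Morse's theorem in place of Theorem 3.3 gives the bound $n+m$.

**3.8 Corollary.** *Under the hypotheses of Theorem 3.6, let an implementation of the model with $T=\Omega_x$ and $c=\phi$ satisfy (2.2), and let it generate an infinite sequence with $j(i)\to\infty$. Then $\phi(x_i)$ converges, and all accumulation points are stationary.*

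This covers algorithm (4.18) of [1], for strictly concave $f(x,\cdot)$, with its sieve deleted.

## IV. Splitting a Critical Point

Let $d=n-1\ge1$ and $x=(\xi,t)\in\mathbb R^d\times\mathbb R$. The construction rests on the identity
$$t^3+R=(t+|\xi|^2)^3,\qquad R=|\xi|^2(3t^2+3t|\xi|^2+|\xi|^4)\ge0.$$
Adding a translate of $R$ to $t^3$ produces another cube. Since $R\ge0$, we may give it a coefficient which is convex in $y$. The slope of that coefficient must be carried to later steps, and a variable $s$ will do this.

Let $\mathcal V$ be the span of $t^2|\xi|^2$, $t|\xi|^4$, $|\xi|^6$, with a Euclidean norm $|\cdot|$. Give $\xi$ weight 1 and $t$ weight 2. Note that $R\in\mathcal V$ is comparable to $|\xi|^2(t^2+|\xi|^4)$. Put $H=1+t^2+|\xi|^4$.

Let $b$ be a large $d$-th power, $L=\log b$ and $\sigma=b^{-1/d}$. Choose $\xi_1,\dots,\xi_b\in[0,1]^d$ at mutual distances at least $\sigma$. For a polynomial $u$, write $u_j(x)=u(\xi-\xi_j,t)$.

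The inner variable is $y=(s,z)\in\mathcal V\times\mathbb R^{b^2}$. On $z$ we use the $\ell_1$ norm $\|\cdot\|$, and we work in $\mathcal B=\{\|z\|<L^3\}$. Let $e_1,\dots,e_b$ be the first $b$ basis vectors, and let $\pi$ be the projection onto their span.

From now on, primes denote derivatives along a line in $y$-space with velocity $(\dot s,\dot z)$, with $x$ fixed. We write $A\lesssim B$ if $A\le L^CB$ for all large $b$. Constants $c,C$ depend only on $d$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Fix a smooth convex $\psi$, equal to $0$ on $(-\infty,0]$ and of slope $1$ on $[1,\infty)$.

We need a strongly convex substitute for the $\ell_1$ norm, like the entropy used in mirror descent. Let $\Psi(z)=\sum_l\vartheta(z_l)$, where $\vartheta(0)=0$ and $d\vartheta/du=\operatorname{arsinh}(b^2u)/\operatorname{arsinh}(b^2)$. On $\mathcal B$, the Cauchy–Schwarz inequality gives

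**4.1** $\qquad\displaystyle \Psi''\ge\frac{\|\dot z\|^2}{3L(1+\|z\|)},\qquad|\Psi'|\le2\|\dot z\|.$

Put $B_j=\Psi-\Psi(e_j)-(z_j-1)$. If $w=z-e_j$ and $\|w\|\le1$, then $\|w\|^2/(18L)\le B_j\le3\|w\|$. With $r=L^{-2}$ and $q=L^{-3}$, define
$$D_j=\{B_j\le5r\},\qquad S_j=\{4r\le B_j\le5r\},\qquad Z_j=\{\|w\|<2q,\ \|\pi w\|<b^{-2}\}.$$
The convex set $D_j$ lies within $10L^{-1/2}$ of $e_j$, so the $D_j$ are disjoint. On $Z_j$ we have $B_j\le6q<r$.

**4.2 Lemma.** *There are smooth convex functions $\Xi\ge0$, $\gamma_i\ge0$ and $\Gamma_i$ $(i=1,\dots,b)$ on $\mathcal B$ with the following properties, where $h=\Xi''$ and $N_j=\sum_{i\ne j}\gamma_i$.*

(a) $\Xi+\sum(\gamma_i+|\Gamma_i|)\lesssim1$ *and* $|\Xi'|+\sum(|\gamma_i'|+|\Gamma_i'|)\lesssim\|\dot z\|$.

(b) $\|\dot z\|^2+\Psi''+\sum\gamma_i''\lesssim h$.

(c) $\gamma_i'^2\lesssim\gamma_i\gamma_i''$ *and* $\gamma_ih\lesssim\gamma_i''$.

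(d) $N_j\gtrsim1$ *where* $B_j\ge3r$, *and* $\gamma_j\gtrsim1$ *on* $D_j$. *In particular* $\sum\gamma_i\gtrsim1$.

(e) $\Gamma_j''\gtrsim N_j\gamma_j''+\gamma_jN_j''$.

(f) *On* $Z_j$, $\gamma_i=\Gamma_i=0$ *for* $i\ne j$, *and* $\Gamma_j=1+c_1(z_j-1)$ *with* $c_1$ *an absolute constant.*

*Proof.* The convex functions
$$a_i=z_i+\frac{\Psi(z)-\Psi(e_1)+1-z_1-\dots-z_b}{b-1}$$
satisfy, with $w=z-e_j$,
$$\sum_{i\ne j}a_i=B_j,\qquad a_i=\delta_{ij}+w_i+\frac{B_j-\sum_{l\le b,\ l\ne j}w_l}{b-1}.$$
Hence $a_j\ge\frac12$ on $D_j$, and $a_i<\eta:=r/b$ on $Z_j$ for $i\ne j$.

Let $\omega$ be the smooth convex function which vanishes for $u\le0$ and has $\omega_{uu}=e^{-1/u}/u$ for $u>0$. As $u\downarrow0$ we have $\omega_u\sim ue^{-1/u}$ and $\omega\sim u^3e^{-1/u}$. As $u\to\infty$ we have $\omega_u\sim\log u$ and $\omega\sim u\log u$. Therefore, for $u>0$,
$$\omega_u\le C\log(2+u),\qquad \omega_u^2\le C\log(2+u)\,\omega\,\omega_{uu}.$$
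Also $\omega(u)\ge c(u-1)$ for all $u$.

Set $\alpha_i=\eta\,\omega(a_i/\eta-1)$. These functions are convex and satisfy
$$\sum\alpha_i\lesssim1,\qquad\sum|\alpha_i'|\lesssim\|\dot z\|,\qquad\alpha_i'^2\lesssim\alpha_i\alpha_i'',\qquad\sum_{i\ne j}\alpha_i\ge c(B_j-2r).$$

Put $\Xi=\Psi+\sum\alpha_i$, so that $\Xi'^2\lesssim h$ by (4.1). If $\alpha$ is one of the $\alpha_i$, or $\alpha=|s|^2$, then $|\alpha'\Xi'|\lesssim(\alpha''\cdot\alpha h)^{1/2}$. Hence, if $\varepsilon$ is a sufficiently high power of $1/L$, we have $\varepsilon\Xi\le1$ and

**4.3** $\qquad \tfrac12(\alpha''+\varepsilon\alpha h)\le\big(\alpha(1+\varepsilon\Xi)\big)''\le2(\alpha''+\varepsilon\alpha h)+\alpha''.$

The functions $\gamma_i=\alpha_i(1+\varepsilon\Xi)$ therefore have all the properties claimed for them.

We may also take $\varepsilon$ so small that $\varepsilon\,(N_j+\psi(B_j/r-1))\le1$ on $\mathcal B$. Define
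$$\beta_j=\psi\Big(8z_j-4+\varepsilon\big(N_j+\psi(B_j/r-1)\big)\Big),\qquad \Gamma_j^0=\big(1-\chi(B_j/r-2)\big)\gamma_j+K\beta_j .$$
The function $\beta_j$ is convex and vanishes when $z_j\le3/8$. At any point, therefore, at most $3L^3$ of the $\beta_j$ are nonzero.

On $D_j$ the outer $\psi$ has slope 1. So $\beta_j''\ge\varepsilon N_j''$ there, and in addition $\beta_j''\ge\varepsilon\Psi''$ if $B_j\ge2r$. The first term of $\Gamma_j^0$ can fail to be convex only where $2r\le B_j\le3r$, and there its second derivative is at least $-L^C\Psi''$.

Take $K$ to be a large power of $L$. Then $\Gamma_j^0$ is convex, with second derivative $\gtrsim N_j''$ on $D_j$ and $\ge\gamma_j''$ off $D_j$. By (a)–(c), the right side of (e) is $\lesssim N_j''$ and also $\lesssim\gamma_j''$. Hence $\Gamma_j=\Gamma_j^0/\Gamma_j^0(e_j)$ satisfies (e).

On $Z_j$ we have $\Gamma_j^0=K\psi(8z_j-4)$, which is affine. This gives (f), and (a) follows from the bounds above. ∎

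Put $\nu=b^{-8}$, $P(x,y)=t^3+s(x)$, and $H^j=\sigma^2(\sigma^4+t^2+|\xi-\xi_j|^4)$.

**4.4 Lemma.** *There are a power $\tau$ of $1/L$ and a smooth function $U$ on $\mathbb R^n\times\mathcal V\times\mathcal B$ with the following properties.*

(i) $U''\ge0$. *The Hessian in $y$ is positive definite if $|s|\ge2\tau$, or if $B_j\ge3r$ for all $j$.*

(ii) *For* $z\in S_j$, $\quad U''\gtrsim R_jh+H^j\big(|\dot s|^2+(1+|s|^2)h\big)$.

(iii) $|U|\,\|\dot z\|^2+|U'|\,\|\dot z\|\lesssim\big(R+(1+|s|^2)H\big)\|\dot z\|^2+H|\dot s|^2$, *and* $|U|\lesssim R+(1+|s|^2)H$.

(iv) *On* $W_j=\{|s|<\tau,\ z\in Z_j\}$,
$$P+U=j\nu+(t+|\xi-\xi_j|^2)^3+\big(s+c_1(z_j-1)R\big)_j .$$

(v) *$U$ is a polynomial in $x$, of weight at most 6 and of degree at most 2 in $t$. Its coefficients of weight 6 depend only on $z$. Each derivative of each coefficient is $O(1+|s|^2)$, with a constant depending on $b$.*

*Proof.* For $i<l$, put
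$$m_{il}=\gamma_l\gamma_i''+\gamma_i\gamma_l'',\qquad H_{il}=|\xi_i-\xi_l|^2\big(t^2+|\xi-\xi_i|^4+|\xi-\xi_l|^4\big),$$
$$\mathcal M=\sum_{i<l}(R_i+R_l)m_{il},\qquad\mathcal N=\sum_{i<l}H_{il}m_{il},\qquad J=\sum_{i<l}H_{il}\gamma_i\gamma_l .$$

Let $X=\max(|\xi-\xi_i|,|\xi-\xi_l|)\ge|\xi_i-\xi_l|/2$. Then $R_i+R_l$ is comparable to $X^2(t^2+X^4)$, and $H_{il}$ is comparable to $|\xi_i-\xi_l|^2(t^2+X^4)$. Moreover $|s_i-s_l|\le C|s|\,|\xi_i-\xi_l|\,X(t^2+X^4)$. Thus

**4.5** $\qquad cH^i,\ cH^l\le H_{il}\le C\min(R_i+R_l,\,H),\qquad |s_i-s_l|\le C|s|\sqrt{(R_i+R_l)H_{il}}.$

By Lemma 4.2(c),

**4.6** $\qquad \gamma_l|\gamma_i'|+\gamma_i|\gamma_l'|\lesssim\sqrt{\gamma_i\gamma_lm_{il}},\qquad |\gamma_i'\gamma_l'|+\gamma_i\gamma_lh\lesssim m_{il}.$

Consequently $Jh\lesssim\mathcal N\lesssim\min(\mathcal M,Hh)$, $|J'|\lesssim\sqrt{J\mathcal N}$, and $|J''|\lesssim\mathcal N$.

With $\gamma=\sum\gamma_i$, define
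$$U=\sum_i\Gamma_iR_i+\frac1\gamma\sum_i\gamma_i\,(i\nu+s_i-s)+K_1|s|^2J+K_2GH,\qquad G=\psi\Big(\frac{|s|^2(1+\varepsilon\Xi)}{\tau^2}-2\Big).$$
Here $K_1$, $K_2$ and $1/\tau$ are powers of $L$ to be chosen. By Lemma 4.2(e), the first sum has second derivative $\gtrsim\mathcal M$.

For constants $u_i$, the mean $\bar u=\sum\gamma_iu_i/\gamma$ satisfies
$$\bar u'=\gamma^{-2}\sum_{i,l}\gamma_l\gamma_i'(u_i-u_l),\qquad\bar u''=\gamma^{-2}\sum_{i,l}\gamma_l\gamma_i''(u_i-u_l)-2\frac{\gamma'}\gamma\,\bar u'.$$
By (4.6),
$$|\bar u'|\lesssim\sum_{i<l}|u_i-u_l|\sqrt{\gamma_i\gamma_lm_{il}},\qquad|\bar u''|\lesssim\sum_{i<l}|u_i-u_l|\,m_{il}.$$

Since $R_i+R_l\ge c\sigma^6\ge cb^{-6}$, the values $i\nu$ contribute $\lesssim\mathcal M/b$ to $|U''|$, which is negligible. The mean of the $s_i-s$ is linear in $s$. By (4.5) and the Cauchy–Schwarz inequality, its second derivative has modulus
$$\lesssim\sqrt{\mathcal M}\,\big(|s|\sqrt{\mathcal N}+|\dot s|\sqrt J\big).$$
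Further, $(|s|^2J)''\ge J|\dot s|^2-L^C|s|^2\mathcal N$. For a sufficiently large $K_1$ we obtain
$$U''\ge L^{-C}\mathcal M+J|\dot s|^2-L^{C}|s|^2\mathcal N+K_2G''H .$$

Choose $\tau$ so small that, when $|s|\le2\tau$, the negative term is at most half of the first term. By (4.3), $G$ is convex, and $G''\gtrsim|\dot s|^2+|s|^2h$ when $|s|\ge2\tau$. Since $\mathcal N\lesssim Hh$, a sufficiently large $K_2$ now gives, for all $s$,

**4.7** $\qquad U''\gtrsim\mathcal M+J|\dot s|^2+|s|^2\mathcal N+G''H.$

If $B_j\ge3r$ for all $j$, then every $N_j$ is positive, so at least two of the $\gamma_i$ are positive. This and (4.7) prove (i).

On $S_j$ we have $\gamma_jN_j\gtrsim1$. Hence $J\gtrsim H^j$, $\mathcal N\gtrsim H^jh$ and $\mathcal M\gtrsim(R_j+H^j)h$, which proves (ii).

Part (iii) follows from Lemma 4.2(a) and the bounds
$$R_i\le C(R+H),\qquad |s_i-s|\le C|s|(\sqrt{RH}+H),\qquad H_{il}\le CH.$$

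On $W_j$ we have $J=G=0$, so (iv) follows from Lemma 4.2(f). Finally, $s_i-s$ has weight at most 5, while $J$ and $H$ have weight at most 4. The higher derivatives of $\psi$ have compact support. This gives (v). ∎

## V. Problems with an Interval of Stationary Values

Fix an integer $k\ge2$ and a number $\beta\ge1$ with $\beta>6/d$. Put
$$\kappa=L^{-C_0-3k},\qquad E=b^{-\beta},\qquad\kappa^3\lambda^6=E,$$
where $C_0$ is a large constant. Then $\lambda/\sigma=\kappa^{-1/2}b^{1/d-\beta/6}$, which is eventually smaller than any given power of $1/L$. We take $b$ large last of all.

Divide the coordinates of $z$ into $b$ blocks of length $b$, and let $O$ shift the blocks cyclically. Define $T_j(\xi,t,s,z)=(\tilde\xi,\tilde t,\tilde s,\tilde z)$ by
$$\tilde\xi=\frac{\xi-\xi_j}{\lambda},\qquad\tilde t=\frac{t+|\xi-\xi_j|^2}{\kappa\lambda^2},\qquad\tilde s=\Lambda\big(s+c_1(z_j-1)R\big),\qquad\tilde z=\frac{O^{-1}(z-e_j)}q,$$
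where $(\Lambda s)(\xi,t)=\kappa^{-3}s(\xi,\kappa t-|\xi|^2)$.

The map $\Lambda$ preserves $\mathcal V$, with $\|\Lambda\|\le C\kappa^{-3}$ and $\|\Lambda^{-1}\|\le C\kappa$. The map $T_j$ acts separately on $x$ and $y$. On $y$ it is affine and invertible, so it preserves convexity. Lemma 4.4(iv) now reads

**5.1** $\qquad P+U=j\nu+E\,P\circ T_j\quad\text{on }W_j.$

Let $\theta_j=\chi(B_j/r-4)$, and let $U^j=\theta_j\,E\,U\circ T_j$, extended by zero off $D_j$. This is a smooth function, since $T_j$ maps $D_j$ into $\mathcal B$. Note that $\theta_j=1$ near every point where $\|\tilde z\|\le2$.

**5.2 Lemma.** *Off $S_j$ we have $(U^j)''\ge0$. On $S_j$ we have $(U^j)''\ge-\frac12U''$.*

*Proof.* The first claim follows from Lemma 4.4(i). On $S_j$, substitution gives
$$E\,R(\tilde x)\le C\kappa R_j,\qquad E\,H(\tilde x)\le C(\lambda/\sigma)^2H^j,$$
$$|\tilde s|\le C\kappa^{-3}(1+|s|),\qquad|\dot{\tilde s}|\le C\kappa^{-3}(|\dot s|+\|\dot z\|),\qquad\|\dot{\tilde z}\|=\|\dot z\|/q.$$
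Also $|\theta_j'|\lesssim\|\dot z\|$ and $|\theta_j''|\lesssim h$. Discard the nonnegative term $\theta_jE(U\circ T_j)''$ and use Lemma 4.4(iii). This gives
$$(U^j)''\ge-L^C\Big[\kappa R_jh+\kappa^{-6}(\lambda/\sigma)^2H^j\big(|\dot s|^2+(1+|s|^2)h\big)\Big],$$
with $C$ independent of $\kappa$. Lemma 4.4(ii) gives the claim when $C_0$, and then $b$, are large. ∎

For a word $w=j_1\cdots j_N$, let $T_w=T_{j_N}\circ\dots\circ T_{j_1}$, and write $T_w(x,y)=(\xi_w,t_w,s_w,z_w)$. Summing over all words, including the empty one, define

**5.3** $\qquad\displaystyle F=P+U+\sum_w\sum_jE^{|w|}\,U^j\circ T_w\quad\text{on }\mathbb R^n\times\mathcal V\times\mathcal B.$

The term indexed by $wj$ is supported in $\{z_w\in D_j\}$. These sets are nested along extensions of a word, and they are disjoint for different words of equal length.

**5.4 Lemma.** *The series (5.3) converges in $C^k$ on compact sets.*

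*Proof.* By disjointness, it suffices to bound one term with $|w|=N$ by a geometric sequence in $N$. Induction gives points $c_l\in[0,2]^d$, depending on $w$, such that
$$\xi_w=\lambda^{-N}(\xi-c_N),\qquad t_w=(\kappa\lambda^2)^{-N}\Big(t+\sum_{l=1}^N\kappa^{l-1}|\xi-c_l|^2\Big).$$
Consider a monomial of weight $a\le6$ and of degree at most 2 in $t$. Evaluated at $(\xi_w,t_w)$ and multiplied by $E^N$, it has $C^k$ norm $O\big((\kappa\lambda^{6-a})^N\big)$ on compact sets.

The function $U^j$ also has the form described in Lemma 4.4(v). Its coefficients of weight 6 depend only on $z$, and $k$ derivatives in $z$ cost a factor $O(q^{-kN})$. Their contribution is $O\big((\kappa q^{-k})^N\big)=O(L^{-C_0N})$.

For the other coefficients, both $s_w$ and the derivative of $(s_w,z_w)$ are $O\big((C\kappa^{-3})^N\big)$. Their contribution is $O\big((\lambda(C\kappa^{-3})^{k+2})^N\big)$, which also decreases geometrically when $b$ is large. ∎

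**5.5 Lemma.** *$F(x,\cdot)$ is strictly convex for every $x$.*

*Proof.* Fix $y$. The terms whose supports contain $y$ form one chain of words. The cutoff equals 1 near $y$ in every term of the chain except the last, if there is a last. By Lemma 5.2,
$$F''\ge\tfrac12\sum E^{|w|}(U\circ T_w)''\ge0,$$
where the sum runs over the words, including the empty one, along which $B_j\le4r$ at every step.

If there is a longest such word $w$, then $B_j(z_w)>4r$ for all $j$. The Hessian is then positive definite by Lemma 4.4(i). Otherwise $z$ belongs to the Cantor set
$$Z=\Big\{\sum_{l\ge0}q^lO^le_{j_{l+1}}\Big\}.$$
In that case the Hessian is again positive definite unless $|s_w|<2\tau$ along the whole infinite word. Since $\|\Lambda^{-1}\|<1$, this happens for at most one $s$. So the set where the Hessian is singular contains no segment, and strict convexity follows. ∎

**5.6 Lemma.** *For each sequence $j_1,j_2,\dots$ in $\{1,\dots,b\}$, the function $F$ has a critical point with value $\nu\sum_{l\ge0}j_{l+1}E^l$ in the compact set*
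$$\mathcal K=\{\xi\in[0,2]^d,\ |t|\le1,\ |s|\le\tau/2,\ z\in Z\}.$$

*Proof.* We first check that $T_j^{-1}\mathcal K\subset\mathcal K$, and that its points have $y\in W_j$. For the $x$-coordinates this is immediate.

We have $z=e_j+qO\tilde z$, so $\|z-e_j\|<2q$. The first block recurs only after $b$ shifts, so $\|\pi(z-e_j)\|\le2q^b<b^{-2}$. Finally,
$$|s|=|\Lambda^{-1}\tilde s-c_1(z_j-1)R|\le C\kappa\tau+Cq^b\le\tau/2.$$

By compactness there is a $p\in\mathcal K$ such that $T_wp\in\mathcal K$ for every initial word $w$ of the sequence. Let $F_N$ be the partial sum of (5.3) over $|wj|<N$, and let $w=j_1\cdots j_N$. By (5.1) and induction, in a neighborhood of $p$,
$$F_N=\nu\sum_{l<N}j_{l+1}E^l+E^NP\circ T_w .$$
On $\mathcal K$ we have $\|DT_j\|\le C\kappa^{-3}\lambda^{-2}$. Hence $\nabla F_N(p)=O\big((C\lambda^4)^N\big)\to0$. Lemma 5.4 completes the proof. ∎

**5.7 Theorem.** *Let $n\ge2$ and $k\ge2$ be integers, and let $\beta\ge1$ satisfy $\beta>6/(n-1)$. There are an $m$ and a problem satisfying (2.1), with $\Omega_x$ and $\Omega_y$ balls and $f(x,\cdot)$ strictly concave, such that $\phi(\Delta)$ contains a compact set of Hausdorff dimension $1/\beta$. If $\beta=1$, this set is an interval.*

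*In particular, if $n\ge8$, no finite order of smoothness independent of $m$ makes $\phi(\Delta)$ null.*

*Proof.* Let $m=b^2+3$ and $Q(y)=\Psi(z)+|s|^2$. The Hessian of $Q$ is positive definite. By (4.1) and convexity, $\Psi\ge\|z\|/(12L)$ for $\|z\|\ge1$. Hence $\{Q\le7\}$ is a compact subset of $\mathcal V\times\mathcal B$. On $\mathcal K$ we have $Q<5$.

Choose balls $\Omega_x,\Omega_y$, each described by one quadratic inequality, with $\mathcal K$ in the interior of their product. Put
$$f=-\chi(Q-6)\,F-K\,\psi(Q-5).$$
Let $x$ range over a bounded neighborhood of $\Omega_x$, and take $K$ large. Where $Q\ge6$, the last term then makes $f_{yy}$ negative definite. Where $Q\le6$, Lemma 5.5 applies. Thus $f(x,\cdot)$ is strictly concave on $\mathbb R^m$.

Near $\mathcal K$ we have $f=-F$. At each critical point $(x,y)$ of Lemma 5.6, $y$ is therefore the unique maximizer of $f(x,\cdot)$, and $\nabla\phi(x)=0$. Hence $\phi(\Delta)$ contains
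$$\Big\{-\nu\sum_{l\ge0}j_{l+1}b^{-\beta l}\ \Big|\ j_l\in\{1,\dots,b\}\Big\}.$$
This self-similar set has dimension $1/\beta$, and it is an interval when $\beta=1$. The choice $\beta=1$ is allowed precisely when $n\ge8$. ∎

**5.8 Corollary.** *For $n\ge8$ and every finite $k$, there is a strictly concave problem satisfying (2.1) on which some instance of the model, satisfying (2.2), has a nonstationary accumulation point.*

*Proof.* Take $\beta=1$. The function $\phi$ is $C^1$, so $\Delta$ is closed. Join by a segment two interior stationary points whose values are the ends of the interval. Somewhere on the segment $\phi$ has an intermediate value and a nonzero derivative. Proposition 2.4 applies. ∎

## Conclusion

We have shown that, under (2.1), the inner variables of a concave maximization cost no smoothness in Sard's theorem when there are at most four outer variables. With eight or more outer variables, no finite order of smoothness works for all inner dimensions.

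The cases $n=5,6,7$ remain open. The construction stops at eight because it places $b$ points at distance $\sigma=b^{-1/(n-1)}$, while each step must scale the values by less than $\sigma^6$. We have not proved that the exponent six is optimal.

Corollary 5.8 concerns the abstract model. Whether algorithm (4.18) of [1], with its particular inner method, can have a nonstationary accumulation point is also left open.
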